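# How Much Can Competing Traders Disagree? Sharp Thresholds for Unique and Computable Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Hossain et al. (2026) study $n$ agents acquiring a resource over $T$ periods under linear price impact. They show that a common prior yields a unique, efficiently computable Bayesian Nash equilibrium (BNE). We determine how far this extends to priors whose likelihood ratios are at most $(1+\delta)/(1-\delta)$. For known impact coefficients and smooth concave values, every instance of their model has a unique BNE if and only if

$$\delta^2<\frac{n+1}{n+1+\lfloor n^2/4\rfloor(1+k^2)},$$

where $k$ is an explicit function of the horizon and the impact coefficients. The same threshold governs computation. Below it, gradient play converges geometrically. Above it, for any fixed $n$, $T$ and rational coefficients, finding a BNE to inverse-polynomial accuracy is PPAD-hard, with the type spaces as input. If strategy spaces cannot link different types, the dichotomy holds at a second threshold. We evaluate that threshold exactly for two agents and to within a factor $1+O(1/n)$ in general.

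## 1 Introduction

Suppose a hundred funds must each buy the same number of shares by noon. They know one another's targets and agree on how orders move the price. They differ only about a coin that affects nobody's costs: half give it probability about $52.6\%$ of heads, and half about $47.4\%$. If they agreed about the coin, their equilibrium would be unique. At impact coefficients estimated from market data, this disagreement can support a continuum of equilibria with different prices (Section 5).

Hossain et al. (2026) prove uniqueness and efficient computability for a broad class of such games, allowing private information, convex constraints and concave values. Their proof adds the agents' optimality conditions under one probability measure. Their learning theorem drops the requirement that agents know this measure, but all agents still evaluate outcomes under it. Traders who fit different models to different data do not.

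This paper finds exactly how much disagreement the uniqueness and computability guarantees tolerate. With permanent impact $\alpha$, temporary impact $\beta$ and $\gamma=\alpha/(\alpha+2\beta)$, the tolerance has order

$$\frac1{\sqrt n\,(1+\gamma T)}.$$

Past the threshold, the game can encode any affine variational inequality on a cube.

**Table 1: Comparison with the closest work.**

| | Priors | Game | Result |
|---|---|---|---|
| Hossain et al. (2026) | Common | $n$-agent acquisition | Unique, computable BNE |
| Casgrain & Jaimungal (2020) | Different | Mean-field trading | Equilibrium of the limit game |
| Golub & Morris (2020) | Different | Coordination with contracting best responses | Unique equilibrium |
| **This work** | Bounded likelihood ratios | $n$-agent acquisition | Exact threshold; tractable below, PPAD-hard above |

### 1.1 Our Contribution

- Section 2 extends the model to differing priors, keeping $\alpha,\beta$ known, and computes the market quantity $k$.
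- Section 3 gives the exact uniqueness threshold for the strategy spaces of Hossain et al. It also treats classical strategy spaces, in which every type chooses separately.
- Section 4 shows that, in both settings, computation becomes PPAD-hard as soon as the uniqueness threshold is exceeded. In the fixed-target class, the hard instances can be taken buy-only with one common target.
- Section 5 gives the coin example. Its only constraints are a target and a ban on selling.

### 1.2 Additional Related Work

The game descends from Almgren & Chriss (2000), Chriss (2024) and Kearns & Shi (2025). The last of these splits it into a potential game and a constant-sum game. Hossain et al. use the skew part of the impact matrix to bound the price of anarchy, and the same quantity drives our thresholds. Uniqueness through monotonicity goes back to Rosen (1965), and was developed for Bayesian games by Ui (2016).

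Without a common prior, Kojevnikov & Song (2025) study existence, and Casgrain & Jaimungal (2020) solve a mean-field trading game. Uniqueness is known when best responses contract (Weinstein & Yildiz, 2007; Golub & Morris, 2020). That argument works for all beliefs at once, so it cannot locate a threshold in the disagreement.

Uhl & Seifert (2019) conjectured, and Xu et al. (2025) proved a version of, an elliptical bound on the spectrum of a nearly reversible Markov chain. Their extremal example, a biased walk on a circle, is the belief structure of Section 5. Our convergence proof uses the classical notion of accretivity in $L_p$ (Kato, 1967).

Our hardness proof starts from Rubinstein (2018). Hajiaghayi & Mahdavi (2026) find complexity thresholds for network Cournot games in the degree of the price function, also using relay players to control curvature and feedback. Here prices are linear, the number of agents is fixed, and hardness comes from the difference between the priors.

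## 2 Model

**Preliminaries.** There are $n\ge2$ agents and $T\ge2$ periods. The coefficients $\alpha>0$ and $\beta\ge0$ are fixed and known. Let $A$ be the lower triangular $T\times T$ matrix with $\alpha+\beta$ on the diagonal and $\alpha$ below it. Agent $i$ trades $h_i\in\mathbb R^T$ at cost

$$c_i=h_i^\top\Big(p_0\mathbf 1+A\Big(s+\sum_jh_j\Big)\Big)-f_i(h_i).$$

A *state* specifies the initial price $p_0$, the exogenous flow $s$, the concave values $f_i$ and the types $\theta_1,\dots,\theta_n$. We assume that $p_0$ and $s$ are bounded, and that the gradients $\nabla f_i$ are uniformly bounded and $\ell$-Lipschitz on feasible trades. All data are measurable.

**Strategy Spaces.** Agent $i$ observes $\theta_i$ and must trade in a nonempty compact convex set $G_i(\theta_i)$. These sets are uniformly bounded. As in Hossain et al., a *regular* strategy space $\mathcal H_i$ is a nonempty, convex, $L_2$-closed set of feasible maps $\theta_i\mapsto h_i(\theta_i)$. It may link different types, for example through a Lipschitz bound or a linear parametrization. It is *unrestricted* if it contains every measurable feasible map.

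**Priors.** Agent $i$ has a prior $P_i$ on states and minimizes $\mathbb E_i[c_i]$. A profile is an *$\varepsilon$-BNE* if no agent can lower this cost by more than $\varepsilon$ within $\mathcal H_i$, and a *BNE* if $\varepsilon=0$. Strategies that agree almost surely are identified. Costs are strictly convex in the agent's own strategy, so we consider only pure strategies.

**Definition 1 (Disagreement).** For $\delta\in[0,1)$, put $\Lambda=(1+\delta)/(1-\delta)$. An instance has *disagreement at most $\delta$* if $P_i\le\Lambda P_j$ for all $i,j$.

**Instance Classes.** We treat two classes together, each described by a subspace $\mathcal E$ containing all differences of feasible trades of a type. The *general* class has $\mathcal E=\mathbb R^T$. In the *fixed-target* class, each type has a prescribed total $\mathbf 1^\top h_i$; here $\mathcal E=\mathbf 1^\perp$ and we assume $T\ge3$.

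**Skewness.** Write $A=S+K$ with $S$ symmetric and $K$ skew. The matrix $S$ is positive definite. On trades we use $\langle x,y\rangle=x^\top Sy$ and its norm $|x|$. Define

$$k=\max\{x^\top Ky:\ x,y\in\mathcal E,\ |x|=|y|=1\},\qquad z=1+\mathrm ik.$$

In the general class, $k$ is twice the constant $\kappa_A$ of Hossain et al.

**Lemma 1.** *In the fixed-target class, $k=\gamma\cot(\pi/T)$. In the general class, $k$ is the unique positive solution of*

$$T\arctan(\gamma/k)+\arctan(1/k)=\pi.$$

*In both classes $\sqrt{1+k^2}=\Theta(1+\gamma T)$, and $\mathcal E$ contains a plane, isometric to $\mathbb C$, on which $x^\top Ay=\operatorname{Re}(z\bar xy)$.*

From now on, fix $n,T,\alpha,\beta$ and one of the two classes.

## 3 Agents with Differing Priors

Let $F_i(h)=S^{-1}\mathbb E_i[\nabla_{h_i}c_i\mid\theta_i]$. In *gradient play* with step $\eta$, all agents simultaneously replace $h_i$ by the projection of $h_i-\eta F_i(h)$ onto $\mathcal H_i$, in the norm $(\mathbb E_i|\cdot|^2)^{1/2}$. Each agent uses only their own prior. Full proofs for this section are in Appendix B.

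**Regular Strategy Spaces.** Here the threshold has a closed form.

**Theorem 1.** *Let*

$$\delta_{\rm reg}=\sqrt{\frac{n+1}{n+1+\lfloor n^2/4\rfloor(1+k^2)}}.$$

1. *If $\delta<\delta_{\rm reg}$, every instance with regular strategy spaces and disagreement at most $\delta$ has exactly one BNE. Gradient play converges to it geometrically, with a step and rate depending only on $n,T,\alpha,\beta,\ell,\delta$.*
2. *If $\delta\ge\delta_{\rm reg}$, some such instance with finitely many states has at least three BNE.*

We add the agents' optimality conditions, weighted by the densities of their priors. On the plane of Lemma 1, the resulting quadratic form is congruent to the identity plus a matrix of rank at most two. Its determinant gives $\delta_{\rm reg}$.

**Unrestricted Strategy Spaces.** The example in Theorem 1 ties several types of an agent together. Forbidding this changes the threshold very little when $n$ is large.

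**Theorem 2.** *For unrestricted strategy spaces there is a threshold $\delta_{\rm unr}\in[\delta_{\rm reg},1]$ such that conclusion 1 of Theorem 1 holds for $\delta<\delta_{\rm unr}$ and conclusion 2 holds for $\delta>\delta_{\rm unr}$. For $n=2$,*

$$\delta_{\rm unr}=\min\{1,\sqrt3/k\}.$$

*For $n\ge3$,*

$$\frac2{\sqrt{n(1+k^2)+4}}\le\delta_{\rm reg}\le\delta_{\rm unr}\le\frac2{\sqrt{(n-2)(1+k^2)+3}}<1.$$

Thus both thresholds equal $(2+O(1/n))/\sqrt{n(1+k^2)}$, uniformly in $T,\alpha,\beta$.

With unrestricted strategies, projection acts type by type, so we can seek a contraction in any $L_p$. When our criterion fails for every $p$, we use a theorem of Pólya to combine the failures into one finite example.

## 4 Computing Equilibria beyond the Threshold

Let $\delta_*$ denote $\delta_{\rm reg}$ or $\delta_{\rm unr}$, according to the strategy spaces allowed. In this section $\alpha$ and $\beta$ are rational. An instance is *explicit* if it lists finitely many states, has linear values and polytopes as strategy spaces, and has rational data. Proofs are in Appendix C.

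**Universality.** For an $m\times m$ matrix $N$ and $q\in\mathbb R^m$, let

$$\mathrm{Sol}(N,q)=\{y\in[-1,1]^m:\ (y'-y)^\top(Ny+q)\ge0\text{ for all }y'\in[-1,1]^m\}.$$

**Theorem 3.** *Fix $\delta\in(\delta_*,1)$. From any rational $(N,q)$, one can construct in polynomial time an explicit instance, with $f_i=0$ and disagreement at most $\delta$, whose set of BNE is the image of $\mathrm{Sol}(N,q)$ under an injective affine map. In the fixed-target class, the instance can be taken buy-only, with $s\ge0$ and one target shared by all agents and types.*

For example, with $q=0$, the matrix $N=0$ gives an $m$-dimensional cube of equilibria, and $N=-I$ gives $3^m$ isolated equilibria.

The proof extracts a fixed gadget from the examples of Section 3. In this gadget, one decision variable has a marginal cost that *falls* as the variable grows, once the other variables have responded. We connect copies of the gadget and use the negative slope to offset the convexity that the connections add.

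**Computability of Equilibria.**

**Theorem 4.** *Fix $\delta$ and consider explicit instances with disagreement at most $\delta$.*

1. *If $\delta<\delta_*$, an $\varepsilon$-BNE can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*
2. *If $\delta>\delta_*$, there is $c>0$ such that computing a $(c/\nu)$-BNE is PPAD-hard, where $\nu$ is the total number of types. This holds for instances of the form in Theorem 3 whose trades and flows are bounded by a constant.*

In particular, above the threshold no efficiently simulable deterministic learning rule always reaches this accuracy in polynomially many rounds, unless PPAD is solvable in polynomial time.

## 5 An Example with Calibrated Parameters

The constructions above restrict each type to a line segment. The following example needs no such constraints.

**Setup.** Split an even number of agents into two halves. Every agent must buy $V>0$ units and may not sell. Take $f_i=0$ and $s=0$. The first half observes a uniform point $\theta$ of the unit circle in $\mathbb C$. The second half observes $e^{\mathrm i\epsilon\varphi}\theta$, where $\varphi$ is a fixed angle and $\epsilon=\pm1$ is an independent hidden coin. The first half assigns probability $(1+\delta)/2$ to $\epsilon=1$, and the second assigns $(1-\delta)/2$.

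**Proposition 1.** *Suppose $k=\gamma\cot(\pi/T)>1$ and*

$$\delta=\frac{2k}{\sqrt{(k^2-1)\big((n-1)k^2+n+1\big)}}<1.$$

*There are an angle $\varphi$ and a strictly positive schedule $\bar h$ such that*

$$h_{i,t}(\theta_i)=\bar h_t+\operatorname{Re}\big(c\,\theta_i\,e^{2\pi\mathrm it/T}\big)$$

*is a BNE in unrestricted strategies for every complex $c$ with $|c|\le\min_t\bar h_t$.*

As $n$ and $k$ both tend to infinity, this $\delta$ is $(1+o(1))\delta_{\rm reg}$.

**Numerical Values.** Hossain et al. estimate $\alpha=4.65\times10^{-7}$ and $\beta=3.25\times10^{-6}$ from currency data. For illustration take $T=180$ and $n=100$, so that $k\approx3.82$. Both fixed-target thresholds then lie between $0.0507$ and $0.0511$. Proposition 1 has $\delta\approx0.0526$, which is the coin of the introduction.

## 6 Discussion

The common-prior guarantees survive disagreement of order $1/(\sqrt n(1+\gamma T))$ and no more. We close with the scope of this statement.

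- **The measure of disagreement.** A bound on total variation alone gives no protection when $n\ge3$. Our finite examples can be placed on an event of arbitrarily small probability without changing their equilibria.
- **Worst-case instances.** Individual instances above the threshold may have unique equilibria. The hardness proof uses segment constraints, and Proposition 1 requires a tuned belief structure. We do not know whether hardness persists with only targets and a ban on selling.
- **Remaining cases.** For $n\ge3$, we characterize $\delta_{\rm unr}$ by the finite-dimensional formula (2) below, but have no closed form. We do not settle uniqueness exactly at $\delta_{\rm unr}$, or complexity exactly at either threshold.

## A Proofs and Details for Section 2

**Proof of Lemma 1.** Up to the common factor $\alpha/2+\beta$, we have $S=I+\gamma\mathbf 1\mathbf 1^\top$ and $K_{tt'}=\gamma\operatorname{sgn}(t-t')$. With this normalization,

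$$(Su)_{t+1}-(Su)_t=u_{t+1}-u_t,\qquad (Ku)_{t+1}-(Ku)_t=\gamma(u_{t+1}+u_t).\tag{1}$$

By the spectral theorem, $k$ is the largest $\kappa>0$ for which some nonzero $u\in\mathcal E+\mathrm i\mathcal E$ satisfies $x^\top(K+\mathrm i\kappa S)u=0$ for all $x\in\mathcal E$. In both classes, $(K+\mathrm i\kappa S)u$ must have equal coordinates. By (1), this holds exactly when $u$ is a multiple of

$$u_t=e^{2\mathrm i(t-1)a},\qquad a=\arctan(\gamma/\kappa).$$

Put $\Sigma=\sum_tu_t$, so that $\gamma\Sigma=(e^{2\mathrm iTa}-1)(\kappa-\mathrm i\gamma)/(2\mathrm i)$.

For fixed targets, the remaining condition is $\Sigma=0$. Its smallest positive solution is $a=\pi/T$.

In the general class, the remaining condition is that the first coordinate vanish: $\gamma(1-\Sigma)+\mathrm i\kappa(1+\gamma\Sigma)=0$. This simplifies to $e^{2\mathrm iTa}=(\kappa-\mathrm i)/(\kappa+\mathrm i)$, that is, $Ta+\arctan(1/\kappa)\in\pi\mathbb Z$. The last expression decreases from $(T+1)\pi/2$ to $0$ as $\kappa$ grows, so it equals $\pi$ at the largest root.

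Since $\arctan x\le x$, both classes satisfy $\gamma\cot(\pi/T)\le k\le(1+\gamma T)/\pi$. This gives the order of growth.

Finally, take unit vectors $e_1,e_2\in\mathcal E$ with $e_2^\top Ke_1=k$. As $e_1^\top Ke_1=0$, we have $k\le k\,|e_2-\langle e_2,e_1\rangle e_1|$, so the vectors are orthogonal. Identifying $e_1$ with $1$ and $e_2$ with $\mathrm i$ gives $x^\top Ay=\operatorname{Re}(z\bar xy)$. ∎

We henceforth regard $\mathbb C$ as this plane. We will also use the positive vector

$$h^\circ_t=\Big(\frac{n+1-(n-1)\gamma}{n+1+(n-1)\gamma}\Big)^t.$$

Since $nA+A^\top=(n+1)S+(n-1)K$, equation (1) gives $(nA+A^\top)h^\circ\in\mathbb R\mathbf 1$.

## B Proofs and Details for Section 3

For $x\in\mathcal E^n$ and positive weights $w$, put $X=\sum_jx_j$ and

$$\phi_i(x)=|x_i|^2+x_i^\top AX,\qquad \Phi_p(x,w)=\sum_iw_i|x_i|^{p-2}\phi_i(x).$$

Terms with $x_i=0$ are zero, so $\Phi_p$ is continuous for $p>1$. Call $\delta$ *$p$-safe* if $\Phi_p(x,w)>0$ for all nonzero $x\in\mathbb C^n$ and all $w\in[1-\delta,1+\delta]^n$. Define

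$$\delta_{\rm unr}=\sup\{\delta\in[0,1):\ \delta\text{ is }p\text{-safe for some }p\in(1,\infty)\}.\tag{2}$$

**Fact 1.** *If $\delta'<\delta$ and $\delta'$ is not $p$-safe, then $\Phi_p(x,w)<0$ for some $x\in\mathbb C^n$ and $w\in[1-\delta,1+\delta]^n$.*

To see this, take a witness for $\delta'$. Since $\sum_i\phi_i(x)=\sum_i|x_i|^2+|X|^2>0$, some term of $\Phi_p$ is positive. Lower its weight.

### B.1 Evaluating the thresholds

**Lemma 2.** *A number $\delta$ is $2$-safe if and only if $\delta<\delta_{\rm reg}$.*

*Proof.* Put $a_i=\sqrt{w_i}$, $b_i=1/a_i$ and $y_i=a_ix_i$. Then

$$\Phi_2=y^*(I+C)y,\qquad C=\tfrac12(z\,ab^\top+\bar z\,ba^\top).$$

Let

$$D=\Big(\sum_iw_i\Big)\Big(\sum_iw_i^{-1}\Big)-n^2=\sum_{i<j}\Big(\frac{w_i}{w_j}+\frac{w_j}{w_i}-2\Big).$$

The Hermitian matrix $C$ has rank at most two, with $\operatorname{tr}C=n$ and $\operatorname{tr}C^2=n^2+(1+k^2)D/2$. Its two possibly nonzero eigenvalues therefore have sum $n$ and product $-(1+k^2)D/4$. One of them is positive. So $I+C$ is positive definite exactly when

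$$\det(I+C)=n+1-(1+k^2)D/4>0.$$

The function $D$ is convex in each $w_i$, so its maximum over $[1-\delta,1+\delta]^n$ is attained at a vertex. That maximum is $\lfloor n^2/4\rfloor\cdot4\delta^2/(1-\delta^2)$. Rearranging proves the claim. ∎

**Lemma 3.** *The number defined in (2) satisfies the formula and bounds of Theorem 2.*

*Proof.* The lower bounds for $n\ge3$ follow from Lemma 2 and $\lfloor n^2/4\rfloor/(n+1)\le n/4$.

*Upper bounds.* Let $d\in\{-n,-n+2,\dots,n\}$. Give $(n-d)/2$ agents weight $1+\delta$ and entry $\xi$, with $|\xi|=1$. Give the others weight $1-\delta$ and entry $1$. Then $\Phi_p$ does not depend on $p$, and its cross-group terms sum to $\frac12(n^2-d^2)\operatorname{Re}((1-\mathrm ik\delta)\xi)$. With $\sigma=\sqrt{1+k^2\delta^2}$, the best $\xi$ gives

$$2\Phi_p=2n+n^2+d^2-2\delta d(n+1)-(n^2-d^2)\sigma.$$

For $n=2$ and $d=0$, this is nonpositive when $k\delta\ge\sqrt3$.

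For general $n$, choose $d$ within distance one of $d_0=\delta(n+1)/(1+\sigma)\in[0,n]$. Completing the square, and then using $2\sigma\le2+k^2\delta^2$, gives

$$
\begin{aligned}
2(1+\sigma)\Phi_p&=2n(1+\sigma)-n^2k^2\delta^2-(n+1)^2\delta^2+(1+\sigma)^2(d-d_0)^2\\
&\le(n+1)\big[2+2\sigma-(n-1)k^2\delta^2-(n+1)\delta^2\big]\\
&\le(n+1)\big[4-\big((n-2)(1+k^2)+3\big)\delta^2\big].
\end{aligned}
$$

This proves the upper bound for $n\ge3$.

*Lower bound for two agents.* Let $\delta<\min\{1,\sqrt3/k\}$. If exactly one $x_i$ vanishes, then $\Phi_p>0$. Otherwise rescale so that $w=(e^a,e^{-a})$ with $|\tanh a|\le\delta$, and $(|x_1|,|x_2|)=(e^u,e^{-u})$. With $b=a+(p-2)u$,

$$\Phi_p\ge4\cosh(a+pu)-|e^bz+e^{-b}\bar z|=4\cosh(a+pu)-2\sqrt{1+(1+k^2)\sinh^2b}.$$

It suffices to show that $(1+k^2)\sinh^2b<3+4\sinh^2(a+pu)$. Take $p>2$ and put $\vartheta=1-2/p\in(0,1)$. Since $b=(1-\vartheta)a+\vartheta(a+pu)$, convexity gives

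$$\sinh^2b\le(1-\vartheta)\sinh^2a+\vartheta\sinh^2(a+pu).$$

So it is enough to have

$$\vartheta(1+k^2)\le4\qquad\text{and}\qquad(1-\vartheta)(1+k^2)\frac{\delta^2}{1-\delta^2}<3.$$

If $k\le\sqrt3$, take $\vartheta$ near $1$. If $k>\sqrt3$, take $\vartheta=4/(1+k^2)$; the second condition then reads $k\delta<\sqrt3$. ∎

### B.2 Below the thresholds

We first show that the plane contains the worst case.

**Lemma 4.** *If $\delta$ is $p$-safe, there is $c>0$ such that $\Phi_p(x,w)\ge c\sum_iw_i|x_i|^p$ for all $x\in\mathcal E^n$ and $w\in[1-\delta,1+\delta]^n$.*

*Proof.* On $\mathbb C^n$ this holds with some $c\le1$, by compactness and homogeneity. Given $x\in\mathcal E^n$, discard its zero entries and put $v_i=w_i|x_i|^{p-2}$. Then

$$\Phi_p=\sum_iw_i|x_i|^p+J(x),\qquad J(x)=\sum_{i,j}v_i\,x_i^\top Ax_j.$$

If $J(x)\ge0$ we are done. Otherwise it suffices to find complex numbers $\xi_i$ with $|\xi_i|=|x_i|$ and $J(\xi)\le J(x)$. By perturbing $v$ and passing to a limit, we may assume that the $v_i$ are distinct.

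The Hermitian form $S-\mathrm iK/k$ is positive semidefinite on $\mathcal E+\mathrm i\mathcal E$, because its value at $a+\mathrm ib$ is $|a|^2+|b|^2+2a^\top Kb/k$. Hence there are vectors $u_i\in\mathbb C^n$ with

$$u_i^*u_j=\langle x_i,x_j\rangle-\mathrm i\,x_i^\top Kx_j/k.$$

Writing $U=\sum_iu_i$ and $Y=\sum_iv_iu_i$, we have $J(x)=\operatorname{Re}(zY^*U)$.

Replace the $u_i$ by vectors of the same lengths that minimize this expression. The minimum is negative, so $U\ne0$. There are real Lagrange multipliers $\lambda_i$ with

$$zv_iU+\bar zY=\lambda_iu_i.$$

Since the $v_i$ are distinct, at most one $\lambda_i$ vanishes.

Take any $e$ with $e^*U=0$, and put $b_i=e^*u_i$ and $b=\sum_iv_ib_i$. Then $\sum_ib_i=0$ and $\lambda_ib_i=\bar zb$. If $b\ne0$, no $\lambda_i$ vanishes and $1=\bar z\sum_iv_i/\lambda_i$. This is impossible because $z$ is not real. Thus $b=0$, so at most one $b_i$ is nonzero. As the $b_i$ sum to zero, they all vanish.

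Therefore $u_i=\xi_iU/\|U\|$ for complex numbers $\xi_i$, and these are the numbers required. ∎

**Lemma 5.** *Suppose $\delta$ is $p$-safe, and either $p=2$ or the strategy spaces are unrestricted. For small $\eta$, gradient play is a contraction in the norm $\|x\|_p=(\sum_i\mathbb E_i|x_i|^p)^{1/p}$. The step and contraction factor depend only on $n,T,\alpha,\beta,\ell,\delta,p$.*

*Proof.* Take densities of the priors with respect to $\sum_iP_i$. Let $\bar P$ be the measure whose density is the average of the largest and smallest of these. Then $w_i=dP_i/d\bar P\in[1-\delta,1+\delta]$.

For profiles $h,h'$, put $x=h-h'$ and $\Delta=F(h)-F(h')$. We have

$$\nabla_{h_i}c_i=p_0\mathbf 1+A\Big(s+\sum_jh_j\Big)+A^\top h_i-\nabla f_i(h_i).\tag{3}$$

Conditional Jensen and $P_i\le\Lambda P_j$ give $\|\Delta\|_p\le C\|x\|_p$, with $C$ depending only on the listed parameters. Since $x_i$ is a function of $\theta_i$, concavity of $f_i$ and Lemma 4 give

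$$\sum_i\mathbb E_i\big[|x_i|^{p-2}\langle x_i,\Delta_i\rangle\big]\ge\int\Phi_p(x,w)\,d\bar P\ge c\|x\|_p^p.$$

The function $|\cdot|^p$ is homogeneous and continuously differentiable. So for all small $\eta$ and all vectors $a,b$,

$$|a-\eta b|^p\le|a|^p-p\eta|a|^{p-2}\langle a,b\rangle+\frac{c\eta}{1+C^p}\big(|a|^p+|b|^p\big).$$

Combining these estimates,

$$\|x-\eta\Delta\|_p^p\le\big(1-(p-1)c\eta\big)\|x\|_p^p.$$

Projection does not increase distances in $\|\cdot\|_2$. For unrestricted spaces it projects each type onto $G_i(\theta_i)$ separately, so it does not increase distances in any $\|\cdot\|_p$. ∎

The space of profiles is uniformly bounded and $L_2$-closed, hence complete in $\|\cdot\|_p$. By convexity of the costs, the fixed points of gradient play are exactly the BNE. Banach's theorem, together with Lemma 2 and definition (2), now proves conclusion 1 in Theorems 1 and 2.

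### B.3 Above the thresholds

**Networks.** Our finite instances have $p_0=0$ and $f_i=0$. They are described by the following data, which we call a *network*.

- Each *dial* $d$ is a variable $y_d\in[-R_d,R_d]$ chosen by one agent, its owner.
- Each *active type* $\tau$ has a dial $d$ and a nonzero direction $x_\tau\in\mathcal E$. It belongs to the owner of $d$ and trades $y_dx_\tau$. Every agent also has an *idle* type, which trades $0$.
- Each state gives a type to every agent, a flow $s$ (zero unless specified), and positive *masses* $\mu_i$ with $\mu_i\le\Lambda\mu_j$. Every dial occurs in some state.

To obtain priors, add an all-idle state that brings each agent's total mass to a common value $Z$, and divide by $Z$. If $Z$ is at least $\Lambda/(\Lambda-1)$ times the largest previous total, the disagreement is at most $\delta$. The strategy spaces are regular. They are unrestricted if the network is *simple*, meaning that each dial has one type.

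By (3), $Z$ times the derivative of the owner's expected cost in $y_d$ has the form $g_d=(My+b)_d$. Consider a state in which each active agent $i$ has dial $d_i$ and direction $x_i$. For active agents $i\ne j$, it contributes

$$2\mu_i|x_i|^2\ \text{ to }M_{d_id_i},\qquad\mu_ix_i^\top Ax_j\ \text{ to }M_{d_id_j},\qquad\mu_ix_i^\top As\ \text{ to }b_{d_i}.\tag{4}$$

In particular, it contributes $\mu_i\phi_i(x)$ to $(M\mathbf 1)_{d_i}$. A profile is a BNE exactly when all the quantities

$$\mathrm{gap}_d=\max_{|y'|\le R_d}(y_d-y')g_d$$

vanish.

If $b=0$, all $R_d=1$ and $M\mathbf 1\le0$, then $y=0$, $y=\mathbf 1$ and $y=-\mathbf 1$ are three BNE. The next lemma therefore completes the proofs of Theorems 1 and 2. Vector inequalities are coordinatewise.

**Lemma 6.** *(a) If $\delta\ge\delta_{\rm reg}$, there is a network with zero flows and $M\mathbf 1\le0$. If $\delta>\delta_{\rm reg}$, the inequality can be made strict.*

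*(b) If $\delta>\delta_{\rm unr}$, there is a simple network with zero flows and $M\mathbf 1<0$.*

*Proof of (a).* By Lemma 2, choose $x\ne0$ and $w$ with $\Phi_2(x,w)\le0$. By Fact 1, this can be strict if $\delta>\delta_{\rm reg}$. Give each agent one dial. In state $a\in\mathbb Z_n$, agent $i$ has mass $w_{i+a}$ and direction $x_{i+a}$, and is idle if this direction is zero. Every row sum of $M$ equals $\Phi_2(x,w)$.

*Proof of (b).* A *pattern* is a pair $(x,w)$ with $x\in(\mathbb C\setminus\{0\})^n$ and $w\in[1-\delta,1+\delta]^n$. For a pattern and any real $p$,

$$\Phi_p=\sum_iw_i\psi_i|x_i|^p,\qquad\psi_i=1+\operatorname{Re}(zX/x_i).$$

The $\psi_i$ are unchanged when $x$ is multiplied by a nonzero complex number. Note that $(n-1)|z|>2$. For $n\ge3$ this follows from $k>0$, and for $n=2$ from $\delta_{\rm unr}<1$ and Lemma 3.

*Step 1: finitely many patterns cover all real $p$.* Take $w=\mathbf 1$, $x_1=1$ and $x_j=-rz/|z|$ for $j\ge2$, with $r>0$ small. Then $\psi_1=2+O(r)$ and $\psi_j=n-|z|/r$. This *low pattern* satisfies

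$$|x_j|<|x_1|\text{ and }\psi_j<0\text{ for }j\ge2,\qquad\Phi_1=2-(n-1)|z|+O(r)<0.$$

The first two conditions make $\Phi_p/|x_1|^p$ increasing in $p$. Hence $\Phi_p<0$ for all $p\le1$.

Next take $w=\mathbf 1$, $x_1=1$ and $x_j=-r\bar z/|z|$, with $r<1$ close to $1$. Then $\psi_1=2-(n-1)r|z|<0$. For some $\bar p>1$, this *high pattern* satisfies

$$|x_j|<|x_1|\text{ for }j\ge2,\qquad\psi_1+\sum_{j\ge2}|\psi_j|\,|x_j/x_1|^{\bar p}<0.$$

Hence $\Phi_p<0$ for all $p\ge\bar p$.

For each $p>1$, Fact 1 and continuity give a pattern with $\Phi_p<0$. By compactness, there is a finite family, including the low and high patterns, in which every $p\in[1,\bar p]$ has a pattern with $\Phi_p<0$.

All these strict inequalities survive small perturbations, uniformly for $p\in[1,\bar p]$. Perturb the entries so that their log-moduli are rational and their arguments are rational multiples of $2\pi$. Every entry then has the form $\rho^l\zeta$, for one $\rho>1$, an integer *level* $l$, and $\zeta$ in one finite group $\mathcal Z$ of roots of unity. Rescale each pattern $a$ by a power of $\rho$ so that its lowest level is $0$. Denote its levels by $l^a_i$ and its highest level by $L_a$.

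*Step 2: combining the patterns.* Define polynomials

$$\Psi_a(t)=-\sum_iw^a_i\psi^a_i\,t^{l^a_i}.$$

Thus $\Psi_a(\rho^p)=-\Phi_p(x^a,w^a)$. The functions $\hat\Psi_a=\Psi_a/(1+t^{L_a})$ extend continuously to $[0,\infty]$, and at every point one of them is positive. At $0$ the low pattern works, at $\infty$ the high pattern works, and Step 1 covers the rest. Hence

$$\sum_a\max(\hat\Psi_a,0)\,\hat\Psi_a>0\quad\text{on }[0,\infty].$$

Approximate each $\max(\hat\Psi_a,0)$ uniformly by its Bernstein polynomial of degree $D$ in the variable $t/(1+t)$. This has the form $B_a(t)/(1+t)^D$, where $B_a$ has nonnegative coefficients and degree at most $D$. For large $D$ the sum stays positive. Put

$$\Gamma_a=B_a\prod_{a'\ne a}(1+t^{L_{a'}}),\qquad Q=\sum_a\Gamma_a\Psi_a,\qquad L=D+\sum_aL_a.$$

Then $Q$ is positive on $[0,\infty)$ and has degree exactly $L$, while $\deg\Gamma_a+L_a\le L$.

Pólya's theorem (1928) states that if a real polynomial of degree $L$ is positive on $[0,\infty)$, then for large $D'$ its product with $(1+t)^{D'}$ has positive coefficients in all degrees $0,\dots,L+D'$. Multiply every $\Gamma_a$ by $(1+t)^{D'}$ and increase $L$ by $D'$. Now $[t^l]Q>0$ for all $0\le l\le L$.

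*Step 3: the network.* Give each agent one type, with its own dial, for each direction $\rho^l\zeta$ with $0\le l\le L$ and $\zeta\in\mathcal Z$. Create one state for each pattern $a$, integer $l'$ with $[t^{l'}]\Gamma_a>0$, rotation $\zeta\in\mathcal Z$ and shift $j\in\mathbb Z_n$. In this state agent $i$ has

$$\text{direction }\rho^{l'}\zeta\,x^a_{i+j}\qquad\text{and}\qquad\text{mass }w^a_{i+j}\,[t^{l'}]\Gamma_a.$$

All levels used lie in $[0,L]$.

Fix a type with direction $\xi$ of level $l$. For each entry of each pattern, exactly one choice of scale, rotation and shift sends that entry to this type. The row sum of the type is therefore

$$|\xi|^2\sum_a\sum_iw^a_i\psi^a_i\,[t^{l-l^a_i}]\Gamma_a=-|\xi|^2\,[t^l]Q<0.\qquad∎$$

## C Proofs and Details for Section 4

A *P-matrix* is a real square matrix whose principal minors are all positive. Fiedler & Pták (1962) show that $M$ is a P-matrix if and only if $\max_de_d(Me)_d>0$ for every $e\ne0$. By compactness, a P-matrix satisfies

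$$\max_de_d(Me)_d\ge c\|e\|_\infty^2\tag{5}$$

for some $c>0$. If all principal minors of $M$ are nonnegative, expanding in $\epsilon$ shows that $M+\epsilon I$ is a P-matrix for every $\epsilon>0$.

A *solo state* for a type is a state in which all other agents are idle and all masses are equal. By (4), it affects only one diagonal entry of $M$ and one entry of $b$.

### C.1 Proof of Theorem 3

Every step below preserves simplicity of the network, so the proof covers both kinds of strategy space. Constants may depend on $n,T,\alpha,\beta,\delta$.

*Step 1: a cell with negative slope.* Apply Lemma 6 at a disagreement strictly between $\delta_*$ and $\delta$. Perturb the masses and directions to rational ones, keeping the directions in $\mathcal E$, the mass ratios at most $\Lambda$, and $M\mathbf 1<0$.

For small $\epsilon>0$ we have $(M+\epsilon I)\mathbf 1<0$, so $M+\epsilon I$ is not a P-matrix. Thus $M$ has a negative principal minor. Choose an inclusion-minimal set $U$ with $\det M_{UU}<0$. The diagonal of $M$ is positive, so $|U|\ge2$.

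Replace every type whose dial lies outside $U$ by the idle type. Add solo states to obtain the matrix $M'=M_{UU}+\epsilon I$, with $\epsilon>0$ rational and small enough that $\det M'<0$. All proper principal minors of $M'$ are positive.

Pick a dial $o\in U$, called the *port*, and let $W=U\setminus\{o\}$. Then $M'_{WW}$ is a P-matrix, and

$$M'_{oo}-M'_{oW}(M'_{WW})^{-1}M'_{Wo}=\frac{\det M'}{\det M'_{WW}}<0.$$

Scale all masses so that this number is $-1$. Give the port range $[-1,1]$. Give the other dials ranges large enough to contain

$$y_W^\circ=-(M'_{WW})^{-1}M'_{Wo}\,y_o$$

whenever $|y_o|\le1$. We call this fixed network a *cell*.

With $e=y_W-y_W^\circ$, we have $g_W=M'_{WW}e$ and $\mathrm{gap}_d\ge e_dg_d$ for $d\in W$. By (5),

$$g_o=-y_o+M'_{oW}e,\qquad\|e\|_\infty^2=O\Big(\max_{d\in W}\mathrm{gap}_d\Big).\tag{6}$$

*Step 2: relays of both signs.* Fix a type of the port, and let $x$ be its direction. For nonzero $u\in\mathcal E$, put

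$$\chi(u)=\frac{(x^\top Au)(u^\top Ax)}{4|u|^2}.$$

Then $u_+=x$ has $\chi(u_+)>0$. Before the perturbation, $x$ lay in the plane $\mathbb C$, where $u=\mathrm ix$ gives numerator $-k^2|x|^4$. So if the perturbation was small enough, some rational $u_-\in\mathcal E$ has $\chi(u_-)<0$.

Take $m$ copies of the cell with disjoint active types, and call their ports $y_1,\dots,y_m$. Fix a rational $\Lambda_0\in(1,\Lambda]$.

A *relay* for an ordered pair $v\ne v'$ is a new type with its own dial $r$ and direction $u\in\{u_+,u_-\}$. It belongs to an agent who does not own the ports. It occurs in two states, with the chosen type of port $v$ in one and that of port $v'$ in the other. Everyone else is idle. All masses equal some $\mu>0$, except that the port owner has mass $\lambda\mu$ in the state containing $v$, where $\lambda\in\{1,\Lambda_0\}$.

By (4),

$$g_r=4\mu|u|^2(y_r-y_r^\circ),\qquad y_r^\circ=-\frac{u^\top Ax}{4|u|^2}(y_v+y_{v'}).$$

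Give $r$ a constant range that always contains $y_r^\circ$. Then

$$\mathrm{gap}_r\ge4\mu|u|^2(y_r-y_r^\circ)^2.\tag{7}$$

When $y_r=y_r^\circ$, the relay adds

$$\lambda\mu\big[2|x|^2y_v-\chi(u)(y_v+y_{v'})\big]\ \text{ to }g_v,\qquad\mu\big[2|x|^2y_{v'}-\chi(u)(y_v+y_{v'})\big]\ \text{ to }g_{v'}.$$

*Step 3: off-diagonal entries.* Let $\kappa>0$ be a rational scale, chosen below. For each $v\ne v'$ with $N_{vv'}\ne0$, add two relays, with directions $u_\pm$ and masses

$$\mu_\pm=\frac{\kappa|N_{vv'}|}{(\Lambda_0-1)|\chi(u_\pm)|}.$$

Use $\lambda=\Lambda_0$ in the relay for which $-\chi$ has the sign of $N_{vv'}$, and $\lambda=1$ in the other. Their contributions to the coefficient of $y_v$ in $g_{v'}$ cancel. Their contributions to the coefficient of $y_{v'}$ in $g_v$ sum to $\kappa N_{vv'}$.

*Step 4: diagonal entries and constants.* Together, the relays add some amount $\kappa D_v$ to the coefficient of $y_v$ in $g_v$. Here $D_v$ does not depend on $\kappa$, and

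$$|D_v|=O\Big(\sum_{v'}\big(|N_{vv'}|+|N_{v'v}|\big)\Big).$$

Choose $\kappa\le1$ with $\kappa(|D_v|+|N_{vv}|)\le\frac12$ for all $v$. Add a solo state for the chosen type of port $v$, with mass and flow

$$\mu_v=\frac{1-\kappa D_v+\kappa N_{vv}}{2|x|^2}>0,\qquad s=\frac{\kappa q_v}{\mu_v|x|^2}\,x.$$

It adds $(1-\kappa D_v+\kappa N_{vv})y_v+\kappa q_v$ to $g_v$.

*Step 5: equilibria.* Write $y=(y_1,\dots,y_m)$. By (6) and (7), the gaps of all non-port dials vanish exactly when those dials take their values $y^\circ$, which are linear in $y$. In that case the contributions above sum to

$$g_v=\kappa(Ny+q)_v.$$

So the BNE are exactly the linear extensions of the points of $\mathrm{Sol}(N,q)$. The construction takes polynomial time.

*Step 6: buy-only instances.* In the fixed-target class, choose a rational vector $\bar s$ with $s+\bar s\ge0$ in every state, and put

$$\bar h=Vh^\circ-(nA+A^\top)^{-1}A\bar s.$$

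The inverse exists because $nA+A^\top$ has positive definite symmetric part. Add $\bar s$ to every flow and $\bar h$ to every trade, including those of idle types. Each gradient (3) changes by a multiple of $\mathbf 1$. All directions lie in $\mathbf 1^\perp$, so the gain from every deviation is unchanged. For large $V$, all feasible trades are positive and have total $\mathbf 1^\top\bar h$. ∎

### C.2 Proof of Theorem 4

*Part 1.* Use Lemma 5 with a fixed rational step. Expected costs are Lipschitz in $\|\cdot\|_p$. The Lipschitz constant and the diameter of the strategy space are at most exponential in the input length. So a number of steps polynomial in the input length and $\log(1/\varepsilon)$ gives an $\varepsilon$-BNE.

Each step consists of convex quadratic programs, which are solvable in polynomial time. The update map is piecewise affine with coefficients of polynomial length, so the bit length of the iterates grows only additively.

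*Part 2.* Rubinstein (2018) proves that, for some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-Nash equilibrium is PPAD-hard in polymatrix games of degree at most three, with two actions per player and payoffs in $[0,1]$.

Take such a game with $m$ players, and write player $v$'s mixing probability as $(1+y_v)/2$. Up to terms not involving $y_v$, the player's loss is $y_v(Ny+q)_v$. Here $N$ has zero diagonal and at most three nonzero entries in each row and column, and all entries of $N$ and $q$ are bounded by a constant. The player's regret is $\max_{|y'|\le1}(y_v-y')(Ny+q)_v$.

Apply Theorem 3. We can take $\kappa$ constant and $Z=O(m)$. All masses other than those of the added all-idle state are $O(1)$, as are all ranges, flows and diagonal entries of $M$. Also $\nu\ge m$.

Consider an $\varepsilon$-BNE with $Z\varepsilon\le1$. Moving dial $d$ a fraction $t$ of the way toward the maximizer in $\mathrm{gap}_d$ shows that

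$$t\cdot\mathrm{gap}_d\le Z\varepsilon+2t^2M_{dd}R_d^2.$$

Taking $t=\sqrt{Z\varepsilon}$ gives $\mathrm{gap}_d=O(\sqrt{Z\varepsilon})$ for every dial.

We now compare $g_v$ with its value when all non-port dials equal $y^\circ$. By (6), the cell of port $v$ changes it by $O((Z\varepsilon)^{1/4})$. By (7), each of the boundedly many relays at $v$ changes it by

$$O(\mu|y_r-y_r^\circ|)=O\big(\sqrt{\mu\cdot\mathrm{gap}_r}\big)=O\big((Z\varepsilon)^{1/4}\big).$$

Hence $g_v=\kappa(Ny+q)_v+O((Z\varepsilon)^{1/4})$. Together with the bound on $\mathrm{gap}_v$, this shows that every polymatrix player has regret $O((Z\varepsilon)^{1/4})$. For $\varepsilon=c/\nu$ this is $O(c^{1/4})$, which is below $\varepsilon_0$ when $c$ is small. ∎

## D Proofs and Details for Section 5

**Proof of Proposition 1.** Write $\equiv$ for equality modulo multiples of $\mathbf 1$. Let $\bar h$ be $h^\circ$ scaled to have total $V$, so that $(nA+A^\top)\bar h\equiv0$. Let $u_t=e^{2\pi\mathrm it/T}$. Then $\mathbf 1^\top u=0$, so the stated strategies are feasible. By (1), $Ku\equiv-\mathrm ikSu$. Hence

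$$Au\equiv\bar zSu,\qquad A^\top u\equiv zSu.$$

Under either prior, each agent's signal is independent of the coin. For agents $i,j$ in opposite halves, it follows that

$$\mathbb E_i[\theta_j\mid\theta_i]=(\cos\varphi+\mathrm i\delta\sin\varphi)\,\theta_i.$$

Substituting into (3),

$$\mathbb E_i[\nabla_{h_i}c_i\mid\theta_i]\equiv\operatorname{Re}\Big(c\,\theta_i\Big[\frac n2(1+\cos\varphi+\mathrm i\delta\sin\varphi)\,\bar z+z\Big]Su\Big).$$

Put $r=(k^2-1)/(k^2+1)\in(0,1)$, and choose $\varphi$ with

$$\cos\varphi=\frac{2r}n-1,\qquad\sin\varphi=-\frac2n\sqrt{r(n-r)}.$$

The stated $\delta$ satisfies $\delta\sqrt{r(n-r)}=2k/(1+k^2)$. Therefore

$$\frac n2(1+\cos\varphi+\mathrm i\delta\sin\varphi)=\frac{k^2-1-2\mathrm ik}{1+k^2}=-\frac z{\bar z},$$

and the bracket vanishes. Every type thus faces the same expected marginal cost in all periods. By convexity, its schedule minimizes its expected cost among all schedules with total $V$. ∎
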